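# Spectral Clustering with a Bit Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Data points held by separate devices must be compressed before a coordinator can cluster them. Huang, Yan, Jordan and Taft related the mis-clustering rate $\eta$ of spectral bipartitioning to the precision with which each coordinate is quantized. We ask how far this tradeoff can be improved by any protocol. We consider $n$ devices with one point each, private links and shared randomness. The Gaussian-kernel Laplacian is assumed to have second eigenvalue at most $1/2$, eigengap at least $\nu$, a second eigenvector with entries of comparable magnitude, and degrees satisfying $nD_{\max}/D_{\min}^2\le N\le n$. For small $\eta$ and $\nu$, large $N$ and sufficiently high dimension, and under a divisibility condition on $N$ and $n$, we prove that every protocol needs
$$\Omega\Big(\Big(\log^2N+\frac{N}{n\nu^2}\Big)\log\frac1\eta\Big)$$
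bits per point. We give protocols, valid in every dimension, that match this bound within a factor $O(\log^4 n)$. They match it within a constant factor when $N$ is fixed or $n\ge N^4\nu^{-2}\log^2N$.

## 1 Introduction

In a distributed learning system the scarce resource is often bandwidth. The designer has to decide how much of each observation to transmit, and the decision rests on a tradeoff between bits and accuracy. The analysis of a particular compression scheme shows that a certain tradeoff is achievable. It leaves open which costs belong to the scheme and which belong to the learning problem.

For spectral clustering, such an analysis was given by Huang, Yan, Jordan and Taft [1]. Their devices quantize each coordinate, a coordinator clusters the quantized data, and the result is compared with the clustering of the original data. To leading order, their approximate bound on the mis-clustering rate is proportional to the quantization variance. With $b$ bits for a point in $\mathbb R^d$ it therefore decays like $4^{-b/d}$, with a prefactor involving inverse eigengaps.

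Several later works address related tradeoffs. Hunter and Strohmer [2] analyze spectral clustering from compressed measurements, and Yan et al. [3] transmit representative points. Chen, Sun, Woodruff and Zhang [4] give nearly tight communication bounds when the *edges* of a graph are divided among sites. In the setting of [1] no device knows any edge weight, and learning the weights accurately enough is the main difficulty. The costs in [5, 6], for distributed kernel PCA and PCA, grow with the dimension or the number of nonzero coordinates. Chen and Yang [7] cluster sub-Gaussian mixtures from one bit per coordinate. Distance sketches remove the dimension, but preserving all inner products of high-dimensional unit vectors to precision $\nu$ takes order $\nu^{-2}\log n$ bits per point [8]. To our knowledge, matching bounds for the problem of [1] have not been available.

In this paper we determine the optimal tradeoff in high dimension, up to logarithmic factors in general and up to constants in two regimes. The results hold for data satisfying Assumptions A1–A3 below, in the parameter range of Proposition 1. The cost has two parts. Labeling a point takes order $\log^2N\log(1/\eta)$ bits, where $N$ measures how local the kernel is. Resolving the eigengap takes about $N\nu^{-2}\log(1/\eta)$ bits in total, however many points there are.

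Section 2 fixes the algorithm and the communication model. Section 3 states the lower and upper bounds and describes the protocols. Section 4 evaluates the resulting tradeoff, and Section 5 concludes. All proofs are in the Appendix.

## 2 Spectral clustering and communication

### 2.1 Background on spectral bipartitioning

We use the algorithm of [1], with distances measured in units of the kernel bandwidth. For $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ let
$$K_{ij}=e^{-\|\mathbf x_i-\mathbf x_j\|^2/2},\qquad D_i=\sum_jK_{ij},\qquad P=D^{-1}K,\qquad L=I-P,$$
where $D=\mathrm{diag}(D_i)$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$, and we put $\mu_k=1-\lambda_k$. The *spectral bipartition* divides the points by the signs of the second eigenvector $\mathbf v_2$.

We write $\mathrm E_j$ for the average over $j\in\{1,\dots,n\}$, and $\tau_i=D_i/n=\mathrm E_jK_{ij}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

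### 2.2 Communication protocols

Device $i$ holds $\mathbf x_i$. All parties know the problem parameters and share a source of randomness. A protocol is a sequence of *exchanges*, in each of which the coordinator selects a device, sends it one bit and receives one bit. A device sees only its point, the shared randomness and its own exchanges.

The *cost* is the largest number of exchanges over all inputs and all values of the randomness. A protocol is *one-way* if the shared randomness alone determines the order of the exchanges and the coordinator sends only zeros. Quantization, random projection and subsampling all fit this model.

At the end the coordinator outputs a bipartition. We denote by $\mathrm{err}$ the fraction of points on which it differs from the spectral bipartition, minimized over the two ways of naming the parts.

## 3 Mis-clustering rate and the cost of communication

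Fix $3\le N\le n$, $0<\nu\le1/2$ and $0<\eta\le1/4$. We consider data sets with the following properties.

A1. $\lambda_2\le1/2$ and $\lambda_3-\lambda_2\ge\nu$.

A2. $\max_i|v_{2i}|\le2\min_i|v_{2i}|$.

A3. $\tau_{\max}/\tau_{\min}^2=nD_{\max}/D_{\min}^2\le N$.

A protocol has *mis-clustering rate* $\eta$ if $\mathrm E[\mathrm{err}]\le\eta$ on every data set satisfying A1–A3.

**Remarks.** (i) No statistical model for the data is assumed. (ii) A2 is a quantitative form of the assumption in [1] that the entries of $\mathbf v_2$ fall into two groups. (iii) If all degrees are of order $\bar D$, then A3 holds with $N$ of order $n/\bar D$, the effective number of neighborhoods in the data. If the diameter is bounded, A3 holds with a constant $N$. (iv) A3 implies $\tau_{\min}\ge1/N$ and $(\tau_{\max}/\tau_{\min})^2\le N$.

### 3.1 Lower bounding the cost

**Proposition 1.** *There are absolute constants $\eta_0,\nu_0>0$ and an integer $N_0$ with the following property. Let $N_0\le N\le n$ and $\eta\le\eta_0$, and consider any protocol with mis-clustering rate $\eta$ in dimension $d$.*

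*(a) If $d\ge C\log^3N\,\log(n/\eta)$, its cost is at least $c\,n\log^2N\,\log(1/\eta)$.*

*(b) If $\nu\le\nu_0$, $N_0$ divides $N$, $N$ divides $n$, and $d\ge CN^2\nu^{-2}\log(N/\eta)$, its cost is at least $c\,N\nu^{-2}\log(1/\eta)$.*

Both parts embed many correlation tests in a single data set. The cost of one test follows from an inequality of Hadar, Liu, Polyanskiy and Shayevitz [9], which strengthens the Gap-Hamming bound of [10].

In (a), a constant fraction of the points lie at distance of order $\sqrt{\log N}$ from two dense clusters. A correlation of order $1/\log N$ decides which cluster each of them joins.

In (b), the data consist of order $N$ small cells. Each cell has a local mode whose eigenvalue is within $O(\nu)$ of $\lambda_2$. A correlation of order $\nu$ inside the cell is then amplified into a full-size entry of $\mathbf v_2$. Pairing the cells makes the ideal spectrum the same for all outcomes of the tests.

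### 3.2 Upper bounding the cost

**Proposition 2.** *In every dimension, mis-clustering rate $\eta$ is achieved*

*(a) by a one-way protocol of cost $O\big((n\log^2N+N^4\nu^{-2}\log^4N)\log(1/\eta)\big)$;*

*(b) by a protocol of cost $O\big((n+N\nu^{-2})\log^4n\,\log(1/\eta)\big)$.*

Put $K^+_{ij}=K_{ij}+1/N$. A *query* to a pair $(i,j)$ returns a fresh unbiased estimate of $K_{ij}$ with variance at most $(K_{ij}^+)^2$. A matrix $U$ is a *$\Lambda$-guide* if $K^+\le U\le\Lambda K^+$ entrywise.

Both protocols repeat the procedure in Fig. 1, using a guide to choose the queries. In (a) the guide is a constant matrix. In (b) it comes from a preliminary round of sketches.

> **Procedure** SketchedBipartition$(\delta,U)$
>
> 1. Set $\ell=\lceil A\nu^{-1}\log N\rceil$, $\gamma=1/\lceil N\ell/\delta\rceil$ and $T=\ell/\gamma$, where $A=A(\delta)$ is a large constant. Draw independent uniform devices $i_s$ for $-1/\gamma\le s<T$.
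> 2. For $s<0$ draw independent coefficients $c_s\sim\mathcal N(0,1)$.
> 3. For $t=0,\dots,T-1$ set $c_t=\hat F_t(i_t)-\hat F_t(1)$, where $\hat F_t(i)$ is the estimate in Lemma 4 of
> $$F_t(i)=\gamma\sum_{s<t}c_sK_{i,i_s}/\tau_i .$$
> 4. Draw $M=\lceil N/\delta\rceil$ independent uniform devices $J_a$ and set $y_a=\hat F_T(J_a)$.
> 5. Collect a fresh sketch (Lemma 5) from every device. Form $\hat K$ and $\hat\tau_i=\mathrm E_j\hat K_{ij}$.
> 6. Label point $i$ by the sign of
> $$\frac{\sum_a\hat K_{i,J_a}y_a}{\sum_a\hat K_{i,J_a}}-\frac{\sum_a\hat\tau_{J_a}y_a}{\sum_a\hat\tau_{J_a}} .$$

Figure 1: One run of the protocol.

### 3.3 Estimation of the second eigenvector

Step 3 is a stochastic power iteration in the manner of Oja [11]; see [12] for a kernel version and [13] for a second-moment analysis. Subtracting the value at device 1 deflates the constant eigenvector. Here the iterate can itself be evaluated only with noise, and its error must be controlled at each point.

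**Lemma 3.** *Assume A1–A3 and let $U$ be a guide. Let $\delta$ be sufficiently small and $A(\delta)$ sufficiently large, and put $f=\mathbf v_2/\|\mathbf v_2\|_\infty$. There are a number $z>0$ and random variables $Z,\kappa$, determined by Steps 1–3, such that for every $j$ and every $\epsilon>0$,*
$$\mathrm E\big(z\hat F_T(j)-\kappa-Zf_j\big)^2\le C\delta,\qquad \mathrm EZ^2=1,\qquad \Pr(|Z|\le\epsilon)\le C(\epsilon+\delta).$$

### 3.4 Estimation of products with the Laplacian matrix

A small eigengap can amplify any bias in the iteration. We therefore use an estimate that is exactly unbiased, including its division by the unknown degree. Let
$$r=1+\gamma/2,\qquad w_s=\max_j\mathrm E[c_s^2\mid i_s=j],\qquad W_t=\gamma\sum_{s<t}r^{t-s}w_s .$$

**Lemma 4.** *Assume A3 and let $U$ be a $\Lambda$-guide. For each $i$ and $t$ there is an estimate $\hat F_t(i)$, unbiased for $F_t(i)$ given the history before time $t$, with*
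$$\mathrm E\big(\hat F_t(i)-F_t(i)\big)^2\le\delta W_t .$$
*It uses $O(\Lambda^3/\delta)$ queries in expectation. The pairs queried depend neither on the coefficients $c_s$ nor on the answers to queries.*

### 3.5 Estimation of the similarity matrix

Random Fourier features [14] remain unbiased under stochastic rounding [15], but their error is additive. We obtain relative error by estimating a high root of the kernel and multiplying independent copies.

**Lemma 5.** *For $0<\delta\le1$, each device can form a sketch of $O(\delta^{-1}\log^2N)$ bits such that the sketches of any two devices give an estimate with*
$$\mathrm E\hat K_{ij}=K_{ij},\qquad\mathrm{Var}\,\hat K_{ij}\le\delta(K^+_{ij})^2 .$$

In particular, a query can be answered with $O(\log^2N)$ bits.

## 4 Evaluation of the tradeoff

Let $b^*$ be the least cost per point needed for mis-clustering rate $\eta$, maximized over the dimension. Propositions 1 and 2 give the following.

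**Corollary 6.** *Suppose that $\eta\le\eta_0$, $\nu\le\nu_0$, $N_0$ divides $N$ and $N$ divides $n$. Then*
$$c\Big(\log^2N+\frac N{n\nu^2}\Big)\log\frac1\eta\ \le\ b^*\ \le\ C\Big(1+\frac N{n\nu^2}\Big)\log^4n\,\log\frac1\eta .$$
*If $n\ge N^4\nu^{-2}\log^2N$, then $b^*=\Theta(\log^2N\,\log(1/\eta))$. For fixed $N$, $b^*=\Theta\big((1+1/(n\nu^2))\log(1/\eta)\big)$, with constants depending on $N$. In these two cases a one-way protocol is optimal up to constants.*

For large $n$, the decay $4^{-b/d}$ suggested by [1] can thus be replaced by $\exp(-cb/\log^2N)$, with no dependence on the dimension or the eigengap. In high dimension no protocol improves this exponent by more than a constant factor.

When the degrees are of order $\bar D$ and $N$ is of order $n/\bar D$, the eigengap term is of order $1/(\bar D\nu^2)$. Up to logarithmic factors, the eigengap starts to affect the cost only when it falls below $\bar D^{-1/2}$.

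These are worst-case statements with large constants. In low dimension, coordinate quantization may well be cheaper.

## 5 Conclusion

We have bounded from both sides the communication needed to reproduce a spectral bipartition of high-dimensional data under A1–A3. Three questions remain open. A polylogarithmic gap persists outside the two sharp regimes of Corollary 6. We have not determined the cost in intermediate dimensions. Finally, the example for Proposition 1(a) has unequal degrees, and we do not know whether the factor $\log^2N$ is needed when the degrees are comparable.

## 6 Appendix

Notation introduced inside a proof is local to that proof.

**The cost of one correlation test** Let $X,Y\in\{\pm1\}^m$ have i.i.d. coordinate pairs with zero means and correlation $\rho$. Alice holds $X$, Bob holds $Y$, and they interact, producing a transcript $\Pi$. Write $\mathbb P^\rho$ for the joint law. The inequality of [9, Eq. (10)], with the roles of the two parties interchanged, states that
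$$\mathrm{KL}\big(\mathbb P^\rho_{Y\Pi}\,\|\,\mathbb P^0_{Y\Pi}\big)\le\rho^2I(\Pi;X,Y).\tag{1}$$
In a *$\rho$-test*, a uniform sign $S$ is drawn. The correlation is $\rho$ if $S=+1$ and $0$ otherwise, and Bob must guess $S$.

**Lemma 7.** *Let $\epsilon$ be below a suitable absolute constant and let $0<\rho\le1$. A protocol with shared randomness that solves the $\rho$-test with error at most $\epsilon$ has expected length at least $c\rho^{-2}\log(1/\epsilon)$.*

*Proof.* Let $\ell$ be the expected length. It is at most $2\ell$ under either hypothesis. A binary string of length $l$ has a prefix-free encoding of length $2l+1$, so the entropy of $\Pi$ is at most $4\ell+1$ bits.

Apply (1) for each value of the shared randomness and average. Bob guesses $+1$ with probability at least $1-2\epsilon$ under $\mathbb P^\rho$ and at most $2\epsilon$ under $\mathbb P^0$. Data processing gives
$$(1-2\epsilon)\log_2\frac1{2\epsilon}-1\le\rho^2(4\ell+1),$$
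which proves the claim for small $\epsilon$. ∎

**Proof of Proposition 1(a)** Put $R^2=\frac13\log N$, $\rho=8/R^2$ and $k=\lfloor n/20\rfloor$. Draw $Y$ uniformly from $\{\pm1\}^m$, and draw independent uniform signs $S_1,\dots,S_k$. Given these, draw $X_1,\dots,X_k$ independently so that $(X_i,Y)$ is a $\rho$-test with sign $S_i$.

The first $k$ devices, called *probes*, hold $(RX_i/\sqrt m,\,2)$. The others are divided as evenly as possible between the two *anchors* $\pm(RY/\sqrt m,\,-2)$.

Take $m=O(R^6\log(n/\eta))$ large enough. By Hoeffding's inequality, with probability at least $1-\eta$ all inner products among $Y,X_1,\dots,X_k$, divided by $m$, are within $R^{-3}$ of their means given the signs. We check A1–A3 on this event. Below, $o(1)$ refers to $N\to\infty$, uniformly in $n\ge N$.

*Degrees.* Up to factors $1+o(1)$, probe $i$ has similarity $e^{-R^2}$ to the anchor of sign $S_i$ and $e^{-R^2-8}$ to the other anchor. Since $R^2\rho^2=o(1)$, it also has similarity $(1+o(1))e^{-R^2}$ to every other probe. Its self-similarity is negligible because $1/n=o(e^{-R^2})$.

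Thus $\tau=0.475+o(1)$ at the anchors, and $\tau=(0.525+0.475e^{-8}+o(1))N^{-1/3}$ at the probes. This gives A3 for large $N$. The row of $P$ at probe $i$ puts mass at least $0.9$ on the anchor of sign $S_i$. A row at an anchor puts mass $1-o(1)$ on that anchor.

*Eigenvalues.* On the span of the two anchor indicators, $g^TKg\ge(1-o(1))g^TDg$. Hence $\mu_2=1-o(1)$. If $g$ sums to zero on each anchor, then
$$g^TKg=\sum_{i,j\le k}K_{ij}g_ig_j\le\sum_{i\le k}g_i^2\sum_{j\le k}K_{ij}\le0.1\,g^TDg .$$
These vectors form a subspace of codimension two, so $\mu_3\le0.1$. This gives A1.

*Eigenvector.* The second eigenvector $f$ is constant on each anchor, with values $f_+,f_-$. They do not both vanish, since $\mu_2>0.1$. Scale $f$ so that the larger has modulus 1. The eigenvector equation at the probe of largest modulus gives $\|f\|_\infty\le1+o(1)$.

The probes carry an $o(1)$ fraction of the total degree, and $\sum_iD_if_i=0$. We may therefore assume $f_\pm=\pm1+o(1)$. At each probe, $\mu_2S_if_i\ge0.9-0.1-o(1)$. So A2 holds and probe $i$ has label $S_i$.

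*Reduction.* Guess $S_i=+1$ if the output places probe $i$ with the majority of the positive anchor. On the event above, this majority is correctly placed whenever $\mathrm{err}<1/5$. The number of wrong guesses is therefore at most $5n\cdot\mathrm{err}$ on that event, and its overall expectation is at most $Ck\eta$. At least $k/2$ probes thus have error probability at most $2C\eta$.

Fix such a probe $i$. Alice, holding $X_i$, simulates its device. Bob, holding $Y$, generates the other points using shared randomness and simulates all remaining parties. They communicate only the exchanges of device $i$, together with bits by which Bob signals whether another exchange follows. By Lemma 7, device $i$ takes part in at least $c\rho^{-2}\log(1/\eta)$ exchanges in expectation. Summing over these probes proves (a). ∎

**Proof of Proposition 1(b)** We construct a configuration, compute its spectrum, and then embed the tests.

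*Step 1: the configuration.* Let $p$ be a large integer constant, let $k$ be large in terms of $p$, and let $a>0$ satisfy $1/2\le a^2\le2$. Define $R>0$ by $(2k-1)e^{-R^2-1}=p$.

There are $2k$ cells $g$. They occupy mutually orthogonal subspaces, all orthogonal to a unit vector $\mathbf e$. In the subspace of cell $g$ take unit vectors $\mathbf e_g,\mathbf u_g,\mathbf u'_g$, with $\mathbf e_g$ orthogonal to the other two, and put $t_g=\mathbf u_g\cdot\mathbf u'_g$. The cell has three sites,
$$\mathbf x_g^{\pm}=R\,\mathbf e_g\pm(\mathbf u_g+a\mathbf e),\qquad \mathbf x_g^0=(R+1)\mathbf e_g+\mathbf u'_g .$$
Each site is held by $n/(6k)$ devices. Eigenvectors of $P$ with nonzero eigenvalue are constant on sites, so in spectral calculations we treat each site as one point.

Order the sites as $(+,-,0)$ and put $\kappa=e^{-(3+a^2)/2}$. The kernel within cell $g$ is $Q(t_g)$, and the kernel between two cells is $G/(2k-1)$, where
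$$Q(t)=\begin{pmatrix}1&e^{-2-2a^2}&\kappa e^{t}\\ e^{-2-2a^2}&1&\kappa e^{-t}\\ \kappa e^{t}&\kappa e^{-t}&1\end{pmatrix},\qquad G=p\begin{pmatrix}1&e^{-2a^2}&0\\ e^{-2a^2}&1&0\\0&0&0\end{pmatrix}+O(pe^{-R}).$$
The matrix $G$ does not depend on the $t_g$. The degree matrix of cell $g$ is $\Delta(t_g)$, where $\Delta(t)=\mathrm{diag}((Q(t)+G)\mathbf 1)$. If $J$ swaps the first two coordinates, then $JQ(t)J=Q(-t)$ and $JGJ=G$.

Call the configuration *ideal* if $t_g=t$ in $k$ cells and $t_g=-t$ in the other $k$, for some $t>0$. The vectors on the sites then split into three invariant subspaces. The first consists of the vectors whose blocks sum to zero over the positive cells and also over the negative cells. The other two consist of the vectors equal to some $y\in\mathbb R^3$ on every positive cell and to $\pm Jy$ on every negative cell.

By substitution, the eigenvalues of $P$ on these subspaces are those of the symmetric $3\times3$ problems $M(t)y=\mu\Delta(t)y$, with $M$ equal respectively to
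$$M_0(t)=Q(t)-\frac{G}{2k-1},\qquad M_\pm(t)=M_0(t)+\frac{k}{2k-1}\,G(I\pm J).$$

*Step 2: the spectrum at $t=0$.* All the matrices now commute with $J$. Each problem splits into the line through $\chi=(1,-1,0)^T$ and the plane of $J$-invariant vectors.

First let $k\to\infty$ with $p$ fixed. Then $\Delta(0)=\mathrm{diag}(\Delta_+,\Delta_+,\Delta_0)$, with $\Delta_+=p(1+e^{-2a^2})+O(1)$ and $\Delta_0=1+2\kappa$. In this limit the eigenvalues are as follows.

- The vector $\chi$ has eigenvalue $\alpha=\tanh(a^2)+O(1/p)$ for $M_-$. Its eigenvalue for $M_0$ and $M_+$ is $O(1/p)$.
- On the plane, $M_0$ and $M_-$ coincide. Use the $\Delta(0)$-orthonormal basis along $(1,1,0)^T$ and $(0,0,1)^T$. The diagonal entries are $O(1/p)$ and $1/\Delta_0$, and the off-diagonal entry is nonzero and of order $p^{-1/2}$. So one eigenvalue is $O(1/p)$. The other is $\beta=1/\Delta_0+O(1/p)$, it strictly exceeds $1/\Delta_0$, and its eigenvector is $\phi=(\phi_+,\phi_+,1)^T$ with $\phi_+=O(1/p)$.
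- On the plane, $M_+$ differs from $M_0$ only in the first diagonal entry. Its larger eigenvalue is 1, and its smaller one is strictly below $1/\Delta_0$.

The pair $(\tanh(a^2),1/\Delta_0)$ is approximately $(0.462,0.742)$ at $a^2=1/2$ and $(0.964,0.859)$ at $a^2=2$. Fix $p$ large. By continuity and compactness there is $k_0$ such that, for all $k\ge k_0$ and all admissible $a$:

- $\beta\ge0.7$ and $|\phi_+|\le0.1$;
- all eigenvalues listed above, other than $1,\alpha,\beta$, are at most $\beta-c$;
- $\alpha-\beta\le-0.05$ at $a^2=1/2$, and $\alpha-\beta\ge0.05$ at $a^2=2$.

*Step 3: tuning.* Let $B=Q'(0)-\beta\Delta'(0)$. Direct calculation gives
$$\chi^TB\chi=\phi^TB\phi=0,\qquad q:=\chi^TB\phi=2\kappa(1-\beta\phi_+)\ge c .$$
Put $n_\chi=\chi^T\Delta(0)\chi$ and $n_\phi=\phi^T\Delta(0)\phi$. For small $t$, the intermediate value theorem provides $a$ such that
$$\alpha-\beta=t\,(q/n_\phi-q/n_\chi).$$

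Treat this difference as part of a perturbation of size $O(t)$ of a double eigenvalue $\beta$ of the problem for $M_-$. In the basis $(\chi,\phi)$, the first-order perturbation matrix is
$$t\begin{pmatrix}q/n_\phi-q/n_\chi&q/n_\chi\\ q/n_\phi&0\end{pmatrix}.$$
Its eigenvalues are $tq/n_\phi$, with eigenvector $(1,1)^T$, and $-tq/n_\chi$.

By first-order perturbation theory [16], the top eigenvalue for $M_-(t)$ is $\beta+tq/n_\phi+O(t^2)$, with eigenvector $\chi+\phi+O(t)$. The next is $\beta-tq/n_\chi+O(t^2)$. The top eigenvalue for $M_0(t)$ is $\beta+O(t^2)$, because $\phi^TB\phi=0$. Apart from the trivial eigenvalue 1, all others are at most $\beta-c+O(t)$. These errors are uniform in $k$ and $a$: the matrices and their first two derivatives are bounded, $\Delta\succeq I$, and the separation in Step 2 is uniform.

So for $t$ below an absolute constant, every ideal configuration has $\mu_2\ge0.7$ and $\mu_2-\mu_3\ge ct$. Its second eigenvector is positive at each $\mathbf x_g^+$, negative at each $\mathbf x_g^-$, and has the sign of $t_g$ at $\mathbf x_g^0$. It can be scaled so that all entries have modulus in $[0.8,1.2]$.

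Now move each $t_g$ by at most $\epsilon$. The site degrees lie in $[1,3p]$, and only the diagonal blocks of the kernel change. Hence $D^{-1/2}KD^{-1/2}$ changes by $O(\epsilon)$ in operator norm. By the Weyl and Davis–Kahan inequalities [16], its eigenvalues move by $O(\epsilon)$ and its unit second eigenvector by $O(\epsilon/t)$. The entries of that vector are of order $k^{-1/2}$. Taking $\epsilon=ct/\sqrt k$ with $c$ small therefore preserves the signs, A2, $\mu_2\ge1/2$, and a gap of order $t$.

Choose $t=C\nu$ so that A1 holds. Also $\tau_{\max}/\tau_{\min}^2\le18pk$, so A3 holds with $k=N/(18p)$. We take $N_0$ to be a multiple of $18pk_0$ large enough for part (a). Then $k\ge k_0$ is an integer and $6k$ divides $n$.

*Step 4: reduction.* Group the cells into $k$ pairs. Give each pair an independent $\rho$-test $(S,X,Y)$ with $\rho=2t/(1-t)$, and set
$$\mathbf u=\big(\sqrt{(1-t)/m}\,X,\ \sqrt t\big),\qquad \mathbf u'=\big(\sqrt{(1-t)/m}\,Y,\ -\sqrt t\big).$$
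These are unit vectors with $\mathrm E[\mathbf u\cdot\mathbf u'\mid S]=St$. The first cell of the pair uses $(\mathbf u,\mathbf u')$ and the second uses $(\mathbf u,-\mathbf u')$, each in its own coordinates.

Take $m=O(kt^{-2}\log(k/\eta))$ large enough. With probability at least $1-\eta$, all the $t_g$ are then within $\epsilon$ of those of an ideal configuration. The dimension is $1+2k(m+2)=O(N^2\nu^{-2}\log(N/\eta))$.

For each pair, guess $S=+1$ if the majority at site $\mathbf x^0$ of its first cell is placed with the majority of all devices at the sites $\mathbf x^+_g$. On the good event, the latter majority is correctly placed if $\mathrm{err}<1/6$. In that case each wrong guess accounts for at least $n/(12k)$ misplaced points. So on the good event there are at most $12k\cdot\mathrm{err}$ wrong guesses, whatever the value of $\mathrm{err}$. It follows that at least $k/2$ pairs have error probability at most $26\eta$.

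Fix such a pair, and draw the inputs of all other pairs from shared randomness. Alice simulates its devices at the sites $\mathbf x^\pm$, and Bob those at the sites $\mathbf x^0$. Both simulate the coordinator and all remaining devices. They need to communicate only the replies of the devices in this pair. By Lemma 7 there are at least $c\nu^{-2}\log(1/\eta)$ such replies in expectation. Summing over pairs proves (b). ∎

**Proof of Proposition 2** We use Lemmas 3–5, which are proved afterwards.

*Accuracy of one run.* Suppose $U$ is a guide, and fix $i$. The sign in Step 6 is unchanged if the $y_a$ are shifted by a common number or multiplied by a positive one. By Lemma 3 we may assume
$$y_a=Zf_{J_a}+e_a,\qquad \mathrm E[e_a^2\mid J_a]\le C\delta .$$

Let $\omega_j$ stand for either $K_{ij}/\tau_i$ or $\tau_j/\mathrm E_l\tau_l$. Let $\hat\omega_j$ be the same expression with its numerator estimated as in Step 5. In both cases $\mathrm E_j\omega_j=1$ and $0\le\omega_j\le N$. Lemma 5 and $\tau_{\min}\ge1/N$ give $\mathrm E|\hat\omega_j-\omega_j|\le\sqrt\delta(\omega_j+1)$.

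The sketch is independent of Steps 1–4, and $Z$ is independent of the $J_a$. The sketch error, the errors $e_a$, and the sampling error of size $\sqrt{N/M}$ each contribute $O(\sqrt\delta)$, so
$$\mathrm E\Big|\frac1M\sum_a\hat\omega_{J_a}y_a-Z\,\mathrm E_j\omega_jf_j\Big|\le C\sqrt\delta,\qquad \mathrm E\Big|\frac1M\sum_a\hat\omega_{J_a}-1\Big|\le C\sqrt\delta .$$

Here $\mathrm E_j\omega_jf_j$ equals $\mu_2f_i$ for the first choice of $\omega$ and $0$ for the second. By Markov's inequality, with probability at least $1-C\delta^{1/4}$ the statistic in Step 6 is within $C\delta^{1/4}(1+|Z|)$ of $Z\mu_2f_i$.

By A1 and A2, $|\mu_2f_i|\ge1/4$. Also $|Z|\ge\delta^{1/8}$ with probability at least $1-C\delta^{1/8}$. Fix $\delta$ to be a small absolute constant. Then point $i$ receives the label $\mathrm{sign}(Zf_i)$ with probability at least $0.995$.

*Cost of one run.* There are $2T+M=O(N\nu^{-2}\log^2N)$ calls to Lemma 4, so the expected number of queries is $O(\Lambda^3N\nu^{-2}\log^2N)$. We abandon the run, returning arbitrary labels, if it would exceed 1000 times this bound or if any step is undefined. The cap adds at most $0.001$ to the failure probability.

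For (a), take $U_{ij}=2$, which is a $2N$-guide. The shared randomness determines all queries, so the run is one-way. Including Step 5, it costs $O(n\log^2N+N^4\nu^{-2}\log^4N)$.

For (b), first collect $O(\log n)$ independent sketches with parameter $1/100$ from every device. Let $\bar K$ be the entrywise median of the estimates. By the Chebyshev and Hoeffding inequalities, with probability at least $0.999$ we have $|\bar K_{ij}-K_{ij}|\le K^+_{ij}/3$ for all pairs. Then $U_{ij}=\frac32(\bar K_{ij}+1/N)$ is a 2-guide.

For each query the coordinator tells the two devices each other's identity. They use the next unused block of shared randomness reserved for that pair. A query thus costs $O(\log n+\log^2N)$, and the run costs $O((n+N\nu^{-2})\log^4n)$.

*Repetition.* In either case, each label of a run is correct with probability at least $0.99$, relative to one random global sign. Call a run *good* if at most $n/10$ of its labels are wrong in this sense. By Markov's inequality, a run is both good and correct at a given point with probability at least $0.89$.

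Perform $k$ independent runs. Choose as reference a run that is within Hamming distance $n/5$, up to sign, of more than half of the runs, or any run if there is none. Negate runs as needed to bring them within $n/2$ of the reference, and take a majority vote at each point.

Fix $i$. By Hoeffding's inequality, with probability at least $1-e^{-0.3k}$ more than half of the runs are good and correct at $i$. Any good run then qualifies as a reference. The chosen reference is within $n/5$ of some good run up to sign, hence within $3n/10$ of exactly one naming of the spectral bipartition. Since $3/10+1/10<1/2$, every good run is aligned with that naming, and the vote at $i$ agrees with it. The naming does not depend on $i$, so $\mathrm E[\mathrm{err}]\le e^{-0.3k}$. Take $k=\lceil4\log(1/\eta)\rceil$. ∎

**Proof of Lemma 3** Constants $C$ do not depend on $\delta$. For $A(\delta)$ large, the parameters of Step 1 satisfy
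$$\gamma N\le\delta\nu,\qquad\gamma^2NT\le\delta,\qquad Ne^{-\gamma\nu T/8}\le\delta,\qquad e^{-\gamma T/8}\le\gamma.\tag{2}$$

*Spectral bounds.* The matrix $P$ is self-adjoint for $\langle g,g'\rangle=\mathrm E_j\tau_jg_jg'_j$. Let $\psi_k$ be orthonormal eigenvectors, with $\psi=\psi_2$ a positive multiple of $f$. Define vectors $p_j$ by $p_j(i)=K_{ij}/\tau_i$. Then
$$Pg=\mathrm E_j[g_jp_j],\qquad F_t=\gamma\sum_{s<t}c_sp_{i_s},\qquad\langle p_j,\psi_k\rangle=\tau_j\mu_k\psi_k(j).$$

For any numbers $|\alpha_k|\le1$ and any $i$, orthonormality gives
$$\mathrm E_j\Big(\sum_k\alpha_k\langle p_j,\psi_k\rangle\psi_k(i)\Big)^2\le\tau_{\max}\sum_k\mu_k^2\psi_k(i)^2=\frac{\tau_{\max}}{\tau_i^2}\,\mathrm E_l\frac{K_{li}^2}{\tau_l}\le N.\tag{3}$$

Put $\theta^2=\mathrm E_j\langle p_j,\psi\rangle^2$ and $h=\theta^2\|\psi\|_\infty^2$. By (3), $h\le N$. By Jensen's inequality, $h\ge\mu_2^2\,\mathrm E_j\tau_j^2\psi(j)^4\ge\mu_2^2\ge1/4$.

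*The recursion.* By Lemma 4, for $t\ge0$ the conditional mean of $c_tp_{i_t}$ given the history is $PF_t-F_t(1)\mathbf 1$. Thus
$$F_{t+1}=(I+\gamma P)F_t-\gamma F_t(1)\mathbf 1+\gamma\xi_t,$$
where the $\xi_t$ are martingale differences. For every linear functional $\varphi$,
$$\mathrm E\varphi(\xi_t)^2\le w_t\,\mathrm E_j\varphi(p_j)^2,\qquad \mathrm E\varphi(F_0)^2=\gamma\,\mathrm E_j\varphi(p_j)^2 .$$

Let $\Gamma=1+\gamma\mu_2$ and $V_t=\Gamma^{-2t}w_t$. Write
$$\Gamma^{-t}F_t=\kappa_t\mathbf 1+Z_t\psi+R_t,\qquad R_t\in\mathrm{span}\{\psi_k:k\ge3\}.$$
For $k\ge3$ we have $0\le(1+\gamma\mu_k)/\Gamma\le e^{-\gamma\nu/2}$. In the following, sums run over $0\le s<t$. Orthogonality of martingale differences and (3) yield
$$\mathrm EZ_0^2=\gamma\theta^2,\qquad\mathrm E(Z_t-Z_0)^2\le\gamma^2\theta^2\sum_sV_s,\tag{4}$$
$$\mathrm ER_t(i)^2\le\gamma Ne^{-\gamma\nu t}+C\gamma^2N\sum_se^{-\gamma\nu(t-s)}V_s.\tag{5}$$

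Since $\mu_2\ge1/2$, we have $e^{\gamma/4}\le r\le\Gamma$. Also $r^{1/\gamma}\le2$, and $w_s=1$ for $s<0$. Hence
$$\Gamma^{-2t}W_t\le2e^{-\gamma t/4}+\gamma\sum_se^{-\gamma(t-s)/4}V_s.\tag{6}$$

The component $\kappa_t$ cancels in $F_t(j)-F_t(1)$. Combining (4)–(6) with Lemma 4 therefore gives
$$V_t\le CH_t+C\sum_s\Big(\gamma^2h+\gamma^2Ne^{-\gamma\nu(t-s)}+\delta\gamma e^{-\gamma(t-s)/4}\Big)V_s,\tag{7}$$
where $H_t=\gamma h+\gamma Ne^{-\gamma\nu t/8}+\delta e^{-\gamma t/8}$.

For $t\le T$, summing geometric series and using (2) and $\nu\le1/2$ gives
$$\gamma\sum_sH_s\le\gamma^2hT+C\gamma N/\nu+C\delta\le C\delta,$$
$$\gamma^2N\sum_se^{-\gamma\nu(t-s)}H_s\le C\frac{\gamma N}{\nu}H_t+C\delta\gamma Ne^{-\gamma\nu t/8}\le C\delta H_t,$$
$$\gamma\sum_se^{-\gamma(t-s)/4}H_s\le CH_t .$$
The last line uses $H_s\le e^{\gamma(t-s)/8}H_t$. So the sum in (7), with $H_s$ in place of $V_s$, is at most $C\delta H_t$. For small $\delta$, induction on $t$ gives $V_t\le CH_t$ for all $t\le T$.

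*The final iterate.* By (2) and $h\ge1/4$, we have $H_T\le C\gamma h$. Substituting $V_s\le CH_s$ into (4)–(6) shows that each of
$$\|\psi\|_\infty^2\,\mathrm E(Z_T-Z_0)^2,\qquad\mathrm ER_T(j)^2,\qquad\delta\,\Gamma^{-2T}W_T$$
is at most $C\delta\gamma h$. This proves the first two claims, with
$$z=\frac{\Gamma^{-T}}{\sqrt{\gamma h}},\qquad\kappa=\frac{\kappa_T}{\sqrt{\gamma h}},\qquad Z=\frac{Z_0}{\theta\sqrt\gamma}.$$

Given the initial devices, $Z$ is a centered Gaussian with variance $\gamma\sum_{s<0}\langle p_{i_s},\psi\rangle^2/\theta^2$. This is an average of $1/\gamma$ independent terms of mean one. By A2 and A3 each term is at most $4N$. Chebyshev's inequality shows that the average is below $1/2$ with probability at most $16N\gamma\le16\delta$. The last claim follows from the bound on the Gaussian density. ∎

**Proof of Lemma 4** Put $u=\mathrm E_jU_{ij}$. Since $\mathrm E_jK^+_{ij}\le2\tau_i$, we have $\tau_i\le u\le2\Lambda\tau_i$. A query has second moment at most $2(K^+_{ij})^2$. We estimate $\tau_iF_t(i)$ by importance sampling, as is done for kernel sums in [17], and $1/\tau_i$ by a randomly truncated series, as in [18].

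*The kernel sum.* For each $s<t$, query $(i,i_s)$ an independent Poisson number of times, with mean
$$q_s=\frac{32\Lambda}\delta\,\gamma\,r^{s-t}\,\frac{U_{i,i_s}}u .$$
Since $\gamma\sum_{s<t}r^{s-t}\le2$, the expected number of queries is at most $64\Lambda/\delta$.

Multiply each answer by $\gamma c_s/q_s$ and let $\hat S$ be the total. Its conditional mean is $\tau_iF_t(i)$. Its conditional variance is at most
$$\sum_{s<t}\frac{2\gamma^2c_s^2(K^+_{i,i_s})^2}{q_s}\le\frac{\delta\tau_i}{8}\,\gamma\sum_{s<t}r^{t-s}c_s^2K^+_{i,i_s},$$
and the right side has expectation at most $\delta\tau_i^2W_t/4$.

*The reciprocal degree.* Draw $j$ with probability $U_{ij}/(nu)$, query $(i,j)$, and put $Y=\hat K_{ij}/U_{ij}$. With $x=\tau_i/u\ge1/(2\Lambda)$, we have $\mathrm EY=x$ and $\mathrm EY^2\le4x$. Hence, with $\epsilon=1/(16\Lambda)$,
$$\mathrm E(1-Y/4)^2\le1-x/4\le1-2\epsilon .$$

Take independent copies $Y_l$ and an independent integer $G$ with $\Pr(G\ge k)=(1-\epsilon)^k$. Set
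$$I=\frac1{4u}\sum_{k\ge0}\frac{\mathbf 1\{G\ge k\}}{(1-\epsilon)^k}\prod_{l=1}^k(1-Y_l/4).$$
The $k$th summand has mean $(1-x/4)^k$ and second moment at most $(1-\epsilon)^k$. So the series converges in $L^2$, with $\mathrm EI=1/\tau_i$ and $(\mathrm EI^2)^{1/2}\le8\Lambda/\tau_i$. It needs $\mathrm EG\le16\Lambda$ queries. An average $\bar I$ of $O(\Lambda^2/\delta)$ independent copies has variance at most $\delta/(12\tau_i^2)$.

*The product.* Put $\hat F_t(i)=\hat S\bar I$, with the two factors computed independently. It is conditionally unbiased. Since $\mathrm E\bar I^2\le2/\tau_i^2$,
$$\mathrm E\big(\hat F_t(i)-F_t(i)\big)^2\le\frac\delta2W_t+\frac\delta{12}\,\mathrm EF_t(i)^2 .$$

It remains to show that $\mathrm EF_t(i)^2\le6W_t$. The weights $K_{ij}/\tau_i$ have mean one over $j$ and are at most $N$. Split $c_sK_{i,i_s}/\tau_i$ into its conditional mean given the earlier history and a martingale difference. By Jensen's inequality the first part has second moment at most $w_s$. The second has second moment at most $Nw_s$. Therefore
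$$\mathrm EF_t(i)^2\le2\Big(\gamma\sum_{s<t}\sqrt{w_s}\Big)^2+2\gamma^2N\sum_{s<t}w_s\le4W_t+2W_t,$$
by the Cauchy–Schwarz inequality and $\gamma N\le1$. ∎

**Proof of Lemma 5** Set $\hat K_{ii}=1$, and let $m=\lceil\log N\rceil$. From the shared randomness draw $\omega\sim\mathcal N(0,I/m)$ and a uniform phase $\vartheta\in[0,2\pi)$. Device $i$ sends a sign $s_i$ with conditional mean $\cos(\omega\cdot\mathbf x_i+\vartheta)$, rounding independently of the other devices. For $i\ne j$,
$$\mathrm E[2s_is_j]=\mathrm E\cos\big(\omega\cdot(\mathbf x_i-\mathbf x_j)\big)=K_{ij}^{1/m}.$$

An average of $q=\lceil60m/\delta\rceil$ independent copies has variance at most $4/q$. Let $\hat K_{ij}$ be the product of $m$ independent such averages. It is unbiased and uses $mq=O(\delta^{-1}\log^2N)$ bits from each device.

Its variance is at most $(y+4/q)^m-y^m$ evaluated at $y=K_{ij}^{2/m}$. This expression is nondecreasing in $y\ge0$, so we may replace $y$ by $(K^+_{ij})^{2/m}\ge e^{-2}$. We obtain
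$$\mathrm{Var}\,\hat K_{ij}\le(K_{ij}^+)^2\big[(1+4e^2/q)^m-1\big]\le\delta(K^+_{ij})^2 .\qquad∎$$
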